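\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\msub}[2]{{#1}\mathop{/\kern-3pt/}{#2}}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{plain}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\begin{document}
\title{The Number of Continuous Test Points in Virtual Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Ko\v{s}ta and Sturm perform virtual substitution for the degree bound $n$
  with one test point for each of the $3^n-1$ Thom codes. We determine how far
  this number can be reduced when every test point has to be continuous on its
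  guard and leading coefficients may vanish. Merging Thom codes yields
  $n^2/4+O(n)$ test points, and no merging yields fewer than $n^2/16$. Without
  Thom codes the optimum for $n\geqslant3$ is exactly $n+1$ for representing
  all real roots, and $\lceil n/2\rceil+1$ for representing the left endpoints
  of the solution intervals of an inequality. For even $n\geqslant4$, a
  disjunction of $N$ generic weak inequalities needs exactly $Nn/2+1$
  continuous test points besides $-\infty$, even if these are tailored to the
  formula and need not be roots.
\end{abstract}

\section{Introduction}\label{SE:intro}
Quantifier elimination over the reals goes back to Tarski~\cite{Tarski}. Next to
cylindrical algebraic decomposition~\cite{Collins}, virtual substitution is one
of the few methods in practical use. It replaces $\exists x\varphi$ by a
disjunction containing one copy of $\varphi$ for each test point, so that one
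wants as few test points as possible. The method was developed for linear
formulas~\cite{W88,LW93} and then for quadratic ones~\cite{W97}.

Ko\v{s}ta and Sturm~\cite{KS} extended it to every degree bound $n$. Their test
points are roots described by Thom codes, each with a guard stating that the
root exists. For a generic polynomial all $3^n-1$ nonzero codes occur. For
inequalities they discard half of them, keeping only left endpoints of solution
intervals. Ko\v{s}ta's thesis~\cite{Kosta} describes roots by real types and
ranks instead, and merges several descriptions into one test point. This is
called \emph{clustering}, and it is carried out there up to degree three.

We ask how few test points are possible. The question needs a regularity
condition, because arbitrary case distinctions allow one to merge everything
into a single Skolem function. We require that a test point depend
\emph{continuously} on the parameters wherever its guard holds. The roots
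in~\cite{KS} have this property, and so do the classical root expressions. For
monic polynomials of degree $n$, the $n$ virtual roots of Gonzalez-Vega,
Lombardi, and Mah\'e~\cite{GLM} are continuous and contain all real roots.
Virtual substitution, however, must allow leading coefficients to vanish.
Treating each degree separately gives $n(n+1)/2$ continuous test points, and we
know of no better general bound in the literature.

The quadratic case suggests that the distinction of degrees might be avoidable.
For $ax^2+bx+c$ we have
\begin{equation}\label{EQ:quadratic}
  \frac{-b\pm\sqrt{b^2-4ac}}{2a}=\frac{2c}{-b\mp\sqrt{b^2-4ac}},
\end{equation}
and the right-hand side includes the root $-c/b$ of the linear case. Thus the
eight Thom codes merge into two continuous test points. We show that essentially
the same saving is possible in every degree, and that Thom codes cannot deliver
it. For generic polynomials of degree at most $n$ and continuous test points, we
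prove the following, where $k=\lceil n/2\rceil$:
\begin{enumerate}
\item The $3^n-1$ Thom codes can be merged into $k(k+1)$ test points, and those
  needed for an inequality into $k(k+1)/2$ (Theorem~\ref{TH:clusters}).
\item Every merging of Thom codes leaves more than $n^2/16$ and $n^2/32$ test
  points, respectively (Theorem~\ref{TH:quadratic}).
\item If test points need not be unions of Thom codes, then for $n\geqslant3$
  the same roots can be represented by $n+1$ and $k+1$ test points,
  respectively, and by no fewer (Theorem~\ref{TH:optimal}).
\item For even $n\geqslant4$, the smallest elimination set for
  $\exists x(p_1\leqslant0\lor\dots\lor p_N\leqslant0)$ has exactly $Nn/2+1$
  test points besides $-\infty$. Here the test points may depend on all
  parameters and need not be roots (Theorem~\ref{TH:disjunction}).
\end{enumerate}
The lower bounds hold for arbitrary guards. The test points in the upper bounds
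are given by Tarski formulas and can be substituted virtually.

Section~\ref{SE:points} fixes the model. Section~\ref{SE:clusters} constructs
clusters of Thom codes, and Section~\ref{SE:lower} shows that their number is
optimal up to a constant factor. Section~\ref{SE:optimal} gives the optimal test
points for an atomic formula, and Section~\ref{SE:sets} treats entire formulas.
In Section~\ref{SE:relation} we discuss earlier work and the origins of our
tools. Section~\ref{SE:practice} collects practical consequences and
limitations.

\section{Continuous Test Points}\label{SE:points}
Let $n\geqslant1$, and let $p=u_nx^n+\dots+u_0$ be the \emph{generic}
polynomial, whose coefficients are independent parameters. We identify a choice
of parameters with an element $f$ of the space $\PP_n$ of real polynomials of
degree at most $n$.

A \emph{test point} is a continuous function $e\colon G\to\R$ on an arbitrary
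subset $G$ of the parameter space, called its \emph{guard}. It is
\emph{definable} if its graph is described by a Tarski formula with integer
coefficients.

The \emph{Thom code} of a real root $\xi$ of $f\in\PP_n\setminus\{0\}$ is
\begin{displaymath}
  s=(\sgn f'(\xi),\dots,\sgn f^{(n)}(\xi)).
\end{displaymath}
Its last nonzero entry is at position $\deg f$, and we usually omit the trailing
zeros. By Thom's lemma~\cite{BPR}, $f$ has at most one root with code $s$. A set
$C$ of codes is a \emph{cluster} if there is a test point $e$ such that
$e(f)=\xi$ whenever $\xi$ is a root of $f$ whose code lies in $C$.

For $f\neq0$ and a relation $\varrho$, the roots used
in~\cite[Section~4]{KS} are the following, which we call \emph{relevant}:
\begin{align*}
  =,\ \neq &:\quad\text{all real roots of $f$,}\\
  \leqslant\ (\geqslant) &:\quad\text{the roots with $f$ positive (negative)
    immediately to their left,}\\
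  <\ (>) &:\quad\text{the roots with $f$ negative (positive) immediately to
    their right.}
\end{align*}
These are the finite left endpoints of the solution intervals of
$(f\mathrel{\varrho}0)$. Relevance depends only on the Thom code. A set $T$ of
test points \emph{covers} $(p\mathrel{\varrho}0)$ if for every
$f\in\PP_n\setminus\{0\}$ and every relevant root $\xi$ of $f$ there is $e\in T$
with $e(f)=\xi$. The word \emph{inequality} refers to the four order relations.
Since $f$ can be replaced by $-f$, it suffices to treat either $\geqslant$ and
$>$, or $\leqslant$ and $<$.

A \emph{signing} of a real sequence $(c_i)$ is a sequence $(\sigma_i)$ with
$\sigma_i\in\{-1,1\}$ and $\sigma_ic_i\geqslant0$. Thus zeros may be given
either sign. We write $V(\sigma)$ for the number of sign changes in $\sigma$.
This number is even if and only if the first and last entries agree.

\begin{lemma}\label{LE:budan}
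  Let $g\in\R[x]$ have degree $d\geqslant0$, and let $\xi<\zeta$.
  \begin{enumerate}[label=(\roman*)]
  \item If $\sigma$ and $\tau$ are signings of $(g,g',\dots,g^{(d)})$ at $\xi$
    and at $\zeta$, respectively, then $V(\sigma)\geqslant V(\tau)$.
  \item If $g(\xi)=g(\zeta)=0$, and $\sigma$ and $\tau$ are signings of
    $(g',\dots,g^{(d)})$ at $\xi$ and at $\zeta$, respectively, then
    $V(\sigma)>V(\tau)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  By the Budan--Fourier theorem~\cite{BPR}, the number of sign changes in
  $(g(x),\dots,g^{(d)}(x))$ does not increase with $x$. Immediately to the right
  of $\xi$, each block of derivatives vanishing at $\xi$ takes the sign of the
  next higher derivative. This is a signing at $\xi$ with the fewest possible
  changes. Immediately to the left of $\zeta$, each block of derivatives
  vanishing at $\zeta$ forms an alternating sequence together with the next
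  higher derivative. This is a signing at $\zeta$ with the most possible
  changes, and (i) follows. For (ii), apply (i) to
  $(\sigma_1,\sigma_1,\dots,\sigma_d)$ and $(-\tau_1,\tau_1,\dots,\tau_d)$.
\end{proof}

\section{Clusters of Thom Codes}\label{SE:clusters}
We first generalize~(\ref{EQ:quadratic}) to arbitrary degrees. A sequence
$\sigma\in\{-1,1\}^d$ has $b=V(\sigma)$ sign changes and $a=d-1-b$ sign
repetitions. Its \emph{type} is
\begin{displaymath}
  \bigl(\sigma_1,\lfloor a/2\rfloor,\lfloor b/2\rfloor\bigr).
\end{displaymath}
A root $\xi$ of a polynomial $f$ of degree $d$ \emph{admits} a type if
$(f'(\xi),\dots,f^{(d)}(\xi))$ has a signing of that type. This depends only on
the Thom code of $\xi$.

\begin{theorem}[Clustering by Types]\label{TH:clusters}
  The Thom codes admitting a given type form a cluster. With
  $k=\lceil n/2\rceil$, the set of all codes is a union of $k(k+1)$ clusters,
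  and the set of codes relevant for an inequality is a union of $k(k+1)/2$
  clusters. The corresponding test points are definable.
\end{theorem}
\begin{proof}
  Let $f_m\to f$ in $\PP_n\setminus\{0\}$. Let $\xi_m$ and $\xi$ be roots of
  $f_m$ and $f$ that all admit the given type. We show that $\xi_m\to\xi$. For
  constant sequences this says that the type determines the root, and in general
  it says that this root is continuous.

  Let $d=\deg f$, and let $\sigma$ be a signing at $\xi$ of the given type, with
  $a$ repetitions and $b$ changes. Passing to subsequences, we may assume that
  all $f_m$ have the same degree $d'\geqslant d$, that all $\xi_m$ have the same
  signing $\sigma'$ of the given type, with counts $a'$ and $b'$, and that
  $\xi_m\to\zeta\in[-\infty,\infty]$. Equality of the types gives
  \begin{equation}\label{EQ:type}
    \sigma'_1=\sigma_1,\qquad a'\leqslant a+1,\qquad b'\leqslant b+1.
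  \end{equation}
  We have to show that $\zeta=\xi$, and there are three cases.
  \begin{enumerate}[label=(\alph*)]
  \item $\zeta\in\R$: Then $f(\zeta)=0$, and
    $\sigma''=(\sigma'_1,\dots,\sigma'_d)$ is a signing of $(f',\dots,f^{(d)})$
    at $\zeta$, with counts $a''\leqslant a'$ and $b''\leqslant b'$. It starts
    with $\sigma_1$, and it ends with $\sigma_d$ because $f^{(d)}$ is a nonzero
    constant. Hence $b''\equiv b$ and $a''\equiv a$ modulo~$2$.
    Now~(\ref{EQ:type}) yields $a''\leqslant a$ and $b''\leqslant b$. Since
    $a''+b''=a+b$, we have $b''=b$, and Lemma~\ref{LE:budan}(ii) gives
    $\zeta=\xi$.
  \item $\zeta=\infty$: Choose $x_0$ at which $f,f',\dots,f^{(d)}$ all have the
    sign $\sigma_d$. For large $m$ the same holds for $f_m,\dots,f_m^{(d)}$, and
    $x_0<\xi_m$. Let $\tau$ be a signing of $(f_m,\dots,f_m^{(d')})$ at $x_0$.
    Its first $d+1$ entries agree. At $\xi_m$ we have the signing
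    $\tau'=(-\sigma'_1,\sigma'_1,\dots,\sigma'_{d'})$. By
    Lemma~\ref{LE:budan}(i) and~(\ref{EQ:type}),
    \begin{displaymath}
      b'+1=V(\tau')\leqslant V(\tau)\leqslant d'-d=(a'-a)+(b'-b)
      \leqslant b'+1-b.
    \end{displaymath}
    Thus $b=0$ and $V(\tau)=V(\tau')$. As $\tau$ and $\tau'$ end with the same
    sign, they also start with the same sign. This means $\sigma_d=-\sigma_1$,
    which contradicts $b=0$.
  \item $\zeta=-\infty$: Replacing $x$ by $-x$ negates the first sign and
    exchanges repetitions with changes. Equal types remain equal, and we are in
    case~(b).
  \end{enumerate}

  Since $a+b\leqslant n-1$, we have
  $\lfloor a/2\rfloor+\lfloor b/2\rfloor\leqslant k-1$. So there are $k(k+1)/2$
  types for each value of $\sigma_1$. A root relevant for $\geqslant$ or $>$
  satisfies $f'(\xi)\geqslant0$ and thus admits a type with $\sigma_1=1$.
  Finally, admitting a type is a Boolean combination of sign conditions on the
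  derivatives.
\end{proof}

\section{A Quadratic Lower Bound}\label{SE:lower}
Each cluster in Theorem~\ref{TH:clusters} involves at most three degrees. An
arbitrary cluster can pick its members from exponentially many codes in each
degree. We show that this freedom saves at most a constant factor. The first
step is a sufficient condition for two codes to occur in the same polynomial.

\begin{lemma}\label{LE:two}
  Let $s,t\in\{-1,1\}^d$ with $s_d=t_d$. Assume that the positions at which $t$
  changes sign form a proper subset of those at which $s$ changes sign. Then
  there is a polynomial of degree $d$ for which $0$ is a root with code $s$, and
  $1$ is a root with code $t$.
\end{lemma}
\begin{proof}
  We need $f\in\PP_d$ with $f(0)=f(1)=0$, $s_if^{(i)}(0)>0$, and
  $t_if^{(i)}(1)>0$ for $1\leqslant i\leqslant d$. Assume that this homogeneous
  linear system has no solution. By Motzkin's transposition
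  theorem~\cite{Schrijver}, a nontrivial nonnegative combination of the forms
  in the strict inequalities lies in the span of the forms $f(0)$ and $f(1)$.
  That is, there are $\alpha_0,\dots,\alpha_d,\beta_0,\dots,\beta_d$, not all
  zero, such that $s_i\alpha_i\geqslant0\geqslant t_i\beta_i$ for $i\geqslant1$
  and
  \begin{displaymath}
    \sum_{i=0}^d\alpha_if^{(i)}(0)=\sum_{i=0}^d\beta_if^{(i)}(1)
    \qquad\text{for all $f\in\PP_d$.}
  \end{displaymath}
  Taking $f=x^j/j!$ gives $\alpha_j=\sum_{i\leqslant j}\beta_i/(j-i)!$.
  Therefore the polynomial $g=\sum_i\beta_ix^{d-i}/(d-i)!$ satisfies
  \begin{displaymath}
    g^{(d-j)}(0)=\beta_j,\qquad g^{(d-j)}(1)=\alpha_j
    \qquad(0\leqslant j\leqslant d).
  \end{displaymath}
  In particular $g\neq0$. Let $j$ be minimal with $\beta_j\neq0$. Then
  $\deg g=d-j$ and $\alpha_j=\beta_j$.

  If $j\geqslant1$, then $(-t_d,\dots,-t_j)$ and $(s_d,\dots,s_j)$ are signings
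  of $(g,\dots,g^{(d-j)})$ at $0$ and at $1$. By hypothesis the first has at most
  as many changes as the second. If $j=0$, we obtain such signings by appending
  $\sgn\beta_0$ to $(-t_d,\dots,-t_1)$ and to $(s_d,\dots,s_1)$. Again the first
  has at most as many changes as the second, since $V(t)+1\leqslant V(s)$.

  In both cases Lemma~\ref{LE:budan}(i) forces the two numbers of changes to be
  equal. But the two signings end with the same sign $\sgn\beta_j$ and start
  with opposite signs, which is impossible.
\end{proof}

\begin{lemma}\label{LE:conflict}
  Let $s,t\in\{-1,1\}^d$ be distinct with $s_d=t_d$. Assume that the set of
  positions of sign changes of one of them is contained in that of the other.
  Then no cluster contains both $s$ and a code $t'$ beginning with $t$.
\end{lemma}
\begin{proof}
  The containment is proper. By Lemma~\ref{LE:two} some $f$ of degree $d$ has
  distinct roots $\xi$ and $\zeta$ with codes $s$ and $t$. For every $\delta>0$,
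  \begin{displaymath}
    f_\delta=f+\delta\sum_{i=d+1}^{n}t'_i\,(x-\zeta)^i
  \end{displaymath}
  has the root $\zeta$ with code $t'$. The test point $e$ of a cluster
  containing $s$ and $t'$ would satisfy $e(f)=\xi$ and $e(f_\delta)=\zeta$. This
  contradicts continuity as $\delta\to0$.
\end{proof}

We are going to put weights on the codes such that the total weight is quadratic
and every cluster has weight at most $2$. The tool is Kraft's
inequality~\cite{CT}: If no word in a set $W$ of binary words is a proper prefix
of another one, then $\sum_{w\in W}2^{-|w|}\leqslant1$.

\begin{theorem}[Lower Bound for Thom Codes]\label{TH:quadratic}
  Let $n\geqslant1$. More than $n^2/16$ clusters are needed to contain all Thom
  codes, and more than $n^2/32$ to contain those relevant for an inequality.
\end{theorem}
\begin{proof}
  Put $h=\lfloor n/4\rfloor$ and $M=n-2h$, so that $h+1>n/4$ and
  $M\geqslant n/2$. For $0\leqslant j<M$ and a binary word $w=w_1\dots w_\ell$
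  with $0\leqslant\ell\leqslant h$, define the code
  \begin{displaymath}
    s(j,w)=\bigl(\underbrace{(-1)^j,(-1)^{j-1},\dots,-1}_{j},\
    \underbrace{1,\dots,1}_{M-j},\ (-1)^{w_1},1,\ \dots,\ (-1)^{w_\ell},1\bigr).
  \end{displaymath}
  Its length is $M+2\ell\leqslant n$, and it ends with $1$. It changes sign at
  the first $j$ positions, and twice for each letter $1$ in $w$. We give
  $s(j,w)$ the weight $2^{-|w|}$. For each $j$ these weights add up to $h+1$.

  Fix a cluster $C$. For a nonempty word $v$, let $v^*$ be $v$ with its last
  letter flipped. Lemma~\ref{LE:conflict} has two consequences:
  \begin{enumerate}[label=(\alph*)]
  \item If $s(j,v),s(j',w)\in C$ and $v$ is a prefix of $w$, then $j=j'$.
    Otherwise the lemma applies to $s=s(j,v)$ and $t=s(j',v)$.
  \item If $s(j,v),s(j,w)\in C$ and $v$ is nonempty, then $v^*$ is not a prefix
    of $w$. Otherwise the lemma applies to $s=s(j,v)$ and $t=s(j,v^*)$.
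  \end{enumerate}
  Let $W$ be the set of words $w$ with $s(j,w)\in C$ for some $j$. By (a) this
  $j$ is unique, so $C$ has weight $\sum_{w\in W}2^{-|w|}$. Let $W_1$ consist of
  the words in $W$ that have a proper prefix in $W$. Kraft's inequality bounds
  the weight of $W\setminus W_1$ by $1$.

  We claim that it also applies to $\{\,w^*\mid w\in W_1\,\}$. Assume that
  $v,w\in W_1$ and that $v^*$ is a proper prefix of $w^*$. Then $v^*$ is a prefix
  of $w$. The word $v$ has a proper prefix $z\in W$, which is also a prefix of
  $v^*$ and hence of $w$. By (a), the words $v$, $z$, and $w$ occur in $C$ with
  the same $j$. This contradicts (b). So $W_1$ has weight at most $1$ too, and
  $C$ has weight at most $2$.

  The total weight is $M(h+1)>n^2/8$, which proves the first bound. The codes
  with even $j$ start with $1$ and are thus relevant for $\geqslant$ and $>$.
  Their total weight exceeds $n^2/16$, which proves the second bound.
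\end{proof}

Descriptions of roots by their ranks, such as real types or virtual roots, meet
the same obstacle, for a simpler reason. Let $H_d$ be the set of polynomials of
degree $d$ with positive leading coefficient and $d$ distinct real roots.

\begin{proposition}[Lower Bound for Ranks]\label{PR:ranks}
  Let $T$ be a set of test points on $\PP_n$. Assume that for all
  $1\leqslant j\leqslant d\leqslant n$ some $e_{d,j}\in T$ yields the $j$-th
  smallest root of every $f\in H_d$. Then
  $|T|\geqslant\lfloor(n+1)^2/4\rfloor$.
\end{proposition}
\begin{proof}
  Let $d<d'$ have the same parity, and let $f\in H_d$. For small $\delta\neq0$
  we have $f\cdot\prod_{i=1}^{d'-d}(1-i\delta x)\in H_{d'}$. If
  $e_{d,j}=e_{d',j'}$, then continuity gives $j'=j$ as $\delta\to0^+$, and
  $j'=j+d'-d$ as $\delta\to0^-$. Hence the $e_{d,j}$ with $d\equiv n\pmod 2$ are
  pairwise distinct. There are $n+(n-2)+\dots=\lfloor(n+1)^2/4\rfloor$ of them.
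\end{proof}

For even $n$ this bound is attained by Theorem~\ref{TH:clusters}. Indeed, by
Lemma~\ref{LE:budan}(ii) every signing at the $j$-th root of $f\in H_d$ has
exactly $d-j$ changes, and this determines its type.

\section{Optimal Test Points}\label{SE:optimal}
Both lower bounds exploit roots that arrive from infinity. We now treat infinity
as an ordinary point. The Cayley map $\gamma(x)=(x-\ii)/(x+\ii)$ identifies the
closed upper half-plane, including $\infty$, with the closed unit disc $D$. It
maps $\R\cup\{\infty\}$ onto the unit circle $S$, with $\gamma(\infty)=1$. Let
$D^{(k)}$ be the space of multisets $A$ of $k$ points in $D$, where $A$ is
identified with the polynomial $\prod_{a\in A}(z-a)$.

\begin{lemma}\label{LE:circle}
  For $k\geqslant1$ there are continuous definable maps
  $\zeta_0,\dots,\zeta_k\colon D^{(k)}\to S$ such that every element of $A$ on
  $S$ is among $\zeta_0(A),\dots,\zeta_k(A)$.
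\end{lemma}
\begin{proof}
  Consider the monic polynomial
  \begin{displaymath}
    \Psi_A(z)=z\prod_{a\in A}(z-a)-\prod_{a\in A}(1-\bar az)
  \end{displaymath}
  of degree $k+1$. It depends continuously on $A$, and both products vanish at
  every element of $A$ on $S$. We have
  \begin{displaymath}
    |1-\bar az|^2-|z-a|^2=(1-|a|^2)(1-|z|^2).
  \end{displaymath}
  Hence the second term of $\Psi_A$ is strictly larger in absolute value than
  the first for $|z|<1$, and strictly smaller for $|z|>1$. So all zeros of
  $\Psi_A$ lie on $S$. Their product is $(-1)^k$, because $\Psi_A(0)=-1$.

  List the real solutions of $\Psi_A(e^{\ii\theta})=0$, with multiplicities, as a
  nondecreasing sequence $(\theta_j)_{j\in\Z}$. Then
  $\theta_{j+k+1}=\theta_j+2\pi$. The sum $\theta_0+\dots+\theta_k$ is congruent
  to $k\pi$ modulo $2\pi$, and shifting the indices by one changes it by $2\pi$.
  Consequently there is exactly one point in the compact set
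  \begin{displaymath}
    \Sigma=\{\,\theta\in\R^{k+1}\mid
    \theta_0\leqslant\dots\leqslant\theta_k\leqslant\theta_0+2\pi,\
    \theta_0+\dots+\theta_k=k\pi\,\}
  \end{displaymath}
  with $\prod_j(z-e^{\ii\theta_j})=\Psi_A$. By uniqueness and compactness this
  point depends continuously on $A$. We put $\zeta_j(A)=e^{\ii\theta_j}$.

  On $\Sigma$ we have $|\theta_j|\leqslant3\pi$. In the coordinates
  $\tan(\theta_j/(12k+12))$, the addition formula for the tangent turns the
  description of $\Sigma$ into polynomial conditions with real algebraic
  coefficients, and $e^{\ii\theta_j}$ into a rational function. This proves
  definability.
\end{proof}

Let $\kappa(\varrho,n)=n$ if $\varrho\in\{=,\neq\}$, and let
$\kappa(\varrho,n)=\lceil n/2\rceil$ otherwise.

\begin{lemma}\label{LE:multiset}
  There is a continuous definable map
  $A_\varrho\colon\PP_n\setminus\{0\}\to D^{(\kappa(\varrho,n))}$ such that
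  $\gamma(\xi)\in A_\varrho(f)$ for every root $\xi$ of $f$ relevant for
  $\varrho$.
\end{lemma}
\begin{proof}
  We regard $\infty$ as a root of $f$ of multiplicity $n-\deg f$. The multiset
  of the $n$ roots of $f$ on the Riemann sphere is then continuous in $f\neq0$.
  For $=$ and $\neq$ we replace the roots in the lower half-plane by their
  conjugates and apply $\gamma$.

  Now let $\varrho$ be $\leqslant$ or $<$. Since $\PP_n\subseteq\PP_{n+1}$, we
  may assume that $n=2k$. Then $\tilde f=f/(1+x^2)^k$ is an analytic function on
  the circle $\R\cup\{\infty\}$, which we orient by increasing $x$. Its zeros are
  the roots of $f$ on this circle, with their multiplicities. We form a multiset
  as follows. Each root in the open upper half-plane is taken with its
  multiplicity. A root on the circle of multiplicity $\mu$ is taken
  \begin{equation}\label{EQ:nu}
    \frac{\mu}{2}+\frac{l-r}{4}
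  \end{equation}
  times, where $l,r\in\{-1,1\}$ are the signs of $\tilde f$ immediately before
  and after it. As $l=r$ holds exactly for even $\mu$, this is a nonnegative
  integer. It is zero only if $\mu=1$, $l=-1$, and $r=1$, in which case the root
  is not relevant. The differences $l-r$ add up to zero around the circle, so the
  multiset has $k$ elements. Let $A_\varrho(f)$ be its image under $\gamma$. This
  is clearly definable.

  To see continuity, surround the distinct roots of $f$ by small disjoint discs
  on the sphere. Choose them symmetric under conjugation for the roots on the
  circle, and disjoint from the circle otherwise. Consider a symmetric disc
  around a root with data $\mu$, $l$, $r$. For $g$ close to $f$ it contains $\mu$
  roots of $g$, and $\tilde g$ has the signs $l$ and $r$ where the circle enters
  and leaves it. The sign differences of the roots of $g$ telescope, so the
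  multiset of $g$ has exactly~(\ref{EQ:nu}) elements in this disc. In the other
  discs the counts are obviously unchanged.
\end{proof}

\begin{theorem}[Optimal Number of Test Points]\label{TH:optimal}
  For $n\geqslant1$, the generic atomic formula $(p\mathrel{\varrho}0)$ is
  covered by $\kappa(\varrho,n)+1$ definable test points with open guards. For
  $n\geqslant3$ it cannot be covered by fewer test points, whatever their guards.
\end{theorem}
\begin{proof}
  Let $\kappa=\kappa(\varrho,n)$. For $0\leqslant j\leqslant\kappa$ define
  $e_j(f)=\gamma^{-1}(\zeta_j(A_\varrho(f)))$ on the open set where $f\neq0$ and
  $\zeta_j(A_\varrho(f))\neq1$. By Lemma~\ref{LE:circle} and
  Lemma~\ref{LE:multiset} these test points cover $(p\mathrel{\varrho}0)$.

  For the converse let $n\geqslant3$ and $\varrho\in\{=,\neq,\geqslant,>\}$.
  Assume that $T$ is a cover with $|T|\leqslant\kappa$. Every $f\in H_n$ has
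  exactly $\kappa$ relevant roots, among them its largest root. Hence every
  $e\in T$ is defined on all of $H_n$ and yields a root there. Since $H_n$ is
  connected, the rank of this root is constant.

  The root $n-2$ of $g=(x-1)(x-2)\cdots(x-(n-2))$ is relevant, so $e(g)=n-2$ for
  some $e\in T$. For small $\delta\neq0$ we have
  $g_\delta=g\cdot(1-\delta x)(1-2\delta x)\in H_n$, and continuity forces
  $e(g_\delta)=n-2$. This root has rank $n$ for $\delta<0$ and rank $n-2$ for
  $\delta>0$, a contradiction.
\end{proof}

\section{Smallest Elimination Sets}\label{SE:sets}
Let $\varphi$ be an $\land$-$\lor$-combination of atomic formulas
$(p_i\mathrel{\varrho_i}0)$ for $1\leqslant i\leqslant N$. Here the $p_i$ have
coefficients in $\Z[y_1,\dots,y_m]$ and degree at most $n_i\geqslant1$ in $x$.

For a definable test point $e$, let $(q\mathrel{\varrho}0)[\msub{x}{e}]$ be a
quantifier-free formula stating that the guard of $e$ holds and that
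$(q\mathrel{\varrho}0)$ is true at $e$. The substitutions of $e+\varepsilon$ and
of $-\infty$ state, in the same way, truth immediately to the right of $e$ and
truth for all sufficiently negative $x$. As in~\cite{KS}, such formulas are
obtained from an external quantifier elimination algorithm.

A set of terms $e$, $e+\varepsilon$, and $-\infty$ is an \emph{elimination set}
if $\varphi$ is true at one of them whenever $\exists x\varphi$ holds. Then
$\exists x\varphi$ is equivalent to the disjunction of the corresponding
substitutions. The definition of an elimination set also makes sense for test
points that are not definable.

\begin{theorem}[Elimination Sets of Linear Size]\label{TH:sets}
  Let $K=\sum_i\kappa(\varrho_i,n_i)$.
  \begin{enumerate}[label=(\roman*)]
  \item $\exists x\varphi$ has an elimination set consisting of $-\infty$ and at
    most $K+N$ terms $e$ or $e+\varepsilon$ with definable test points $e$.
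  \item If all $\varrho_i\in\{=,\leqslant,\geqslant\}$, then $-\infty$ and $K+1$
    definable test points form an elimination set on the set of parameters for
    which no $p_i$ vanishes identically.
  \end{enumerate}
\end{theorem}
\begin{proof}
  We use the result of~\cite[Section~4]{KS}, which is obtained by considering the
  infimum of the solution set: If $\varphi$ has a solution, then $\varphi$ is
  true at $-\infty$, or at a relevant root of an atomic formula with relation
  $=$, $\leqslant$, or $\geqslant$, or immediately to the right of a relevant
  root of an atomic formula with relation $\neq$, $<$, or $>$.

  For (i), evaluate the test points of Theorem~\ref{TH:optimal} at each $p_i$,
  and add $\varepsilon$ for the last three relations. For (ii), apply
  Lemma~\ref{LE:circle} only once, to the union of the multisets
  $A_{\varrho_i}(p_i)$, which has $K$ elements.
\end{proof}

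One might hope to do better by exploiting the Boolean structure of $\varphi$,
or by using test points that are not roots. The next theorem shows that in the
worst case not a single test point can be saved in (ii).

\begin{theorem}[Exact Size for a Disjunction]\label{TH:disjunction}
  Let $n\geqslant4$ be even, and let $p_1,\dots,p_N$ be generic polynomials of
  degree at most $n$ with disjoint sets of parameters. The least number of terms
  besides $-\infty$ in an elimination set for
  $\exists x(p_1\leqslant0\lor\dots\lor p_N\leqslant0)$ is $Nn/2+1$.
\end{theorem}
\begin{proof}
  Put $k=n/2\geqslant2$ and $K=Nk$. If some $p_i$ vanishes identically, then
  $-\infty$ is a solution. Theorem~\ref{TH:sets}(ii) therefore gives the upper
  bound. For the lower bound we assume that $K$ terms suffice, and we proceed in
  four steps.

  \emph{Step 1: A family of instances.} We call the elements $j$ of $\Z/K\Z$
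  \emph{labels}. Let $\Delta$ be the simplex of all nonnegative vectors $b=(b_j)$
  with $\sum_jb_j=1$. For $(b,t)\in\Delta\times\R$ put $\phi_j=\pi(t+j)/K$ and
  \begin{displaymath}
    q_j=(x\sin\phi_j-\cos\phi_j)^2+\max\{0,1/K-b_j\},\qquad
    p_i=\prod_{j\equiv i\ (\mathrm{mod}\ N)}q_j.
  \end{displaymath}
  These polynomials are nonzero, nonnegative, and continuous in $(b,t)$. The
  points $x_j(t)=\cot\phi_j\in\R\cup\{\infty\}$ are continuous in $t$ and
  pairwise distinct. One of them is infinite if $t\in\Z$, and none is otherwise.
  The solutions of the disjunction are the finite $x_j(t)$ with
  $b_j\geqslant1/K$. In particular, terms $e+\varepsilon$ and $-\infty$ are never
  solutions. So there are test points $e_1,\dots,e_K$, one of which is a solution
  whenever a solution exists.

  Let $A_{c,j}$ be the set of all $(b,t)$ with $b_j\geqslant1/K$ at which $e_c$
  is defined and equal to $x_j(t)$. By the continuity of $e_c$, no point of
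  $A_{c,j}$ lies in the closure of $A_{c,j'}$ for $j'\neq j$. With
  $\dist(z,\emptyset)=\infty$, the set $A_{c,j}$ is thus contained in the open
  set
  \begin{displaymath}
    U_{c,j}=\{\,z=(b,t)\mid b_j>0,\
    \dist(z,A_{c,j})<\dist(z,A_{c,j'})\text{ for all $j'\neq j$}\,\}.
  \end{displaymath}
  Let $U_{c,j}(t)\subseteq\Delta$ be its slice at $t$.

  Define $\tau\colon\Delta\to\Delta$ by $(\tau b)_j=b_{j+N}$. The isometry
  $(b,t)\mapsto(\tau b,t+N)$ leaves all $p_i$ unchanged and maps $A_{c,j+N}$ onto
  $A_{c,j}$. Hence
  \begin{equation}\label{EQ:shift}
    U_{c,j}(t+N)=\tau\,U_{c,j+N}(t).
  \end{equation}

  \emph{Step 2: Degrees.} Call a family $\mathcal O=(O_{c,j})$ of relatively open
  subsets of $\Delta$ \emph{admissible} if it covers $\Delta$, if $b_j>0$ on
  $O_{c,j}$, and if $O_{c,j}\cap O_{c,j'}=\emptyset$ for $j\neq j'$. For
  $t\notin\Z$ the family $\mathcal U(t)=(U_{c,j}(t))$ is admissible, since every
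  $b\in\Delta$ has a coordinate $b_j\geqslant1/K$.

  Given an admissible family, choose a subordinate partition of unity
  $(\lambda_{c,j})$, and define $F\colon\Delta\to\Delta$ by
  $F_j=\sum_c\lambda_{c,j}$. This map sends each face into itself. It is
  therefore linearly homotopic to the identity through such maps, and it has
  Brouwer degree $1$ over the barycenter $o$. For each bijection $\omega$ from
  the labels to $\{1,\dots,K\}$ put $W_\omega=\bigcap_jO_{\omega(j),j}$. These
  are pairwise disjoint open subsets of the interior of $\Delta$. They cover
  $F^{-1}(o)$: If $F(b)=o$, then for every $j$ some $O_{c,j}$ contains $b$, and
  different $j$ require different $c$.

  So $F^{-1}(o)\cap W_\omega$ is compact, and the local degree
  $d_\omega(\mathcal O)$ of $F$ on $W_\omega$ over $o$ is defined. We use the
  additivity, homotopy invariance, and excision properties of the
  degree~\cite{Deimling}. Additivity gives
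  \begin{equation}\label{EQ:sum}
    \sum_\omega d_\omega(\mathcal O)=1.
  \end{equation}
  Two subordinate partitions of unity are joined by a segment of such partitions,
  so $d_\omega(\mathcal O)$ does not depend on the choice. It follows by excision
  that two admissible families have the same degrees if one is contained in the
  other, set by set.

  \emph{Step 3: The degrees of $\mathcal U(t)$ do not depend on $t\notin\Z$.} It
  suffices to prove this in a neighborhood of an arbitrary $t_0\in\R$. Let $J$ be
  the set of labels $j$ with $x_j(t_0)$ finite. The compact set
  $Q=\bigcup_{j\in J}\{\,b\mid b_j\geqslant1/K\,\}$ is covered by the
  $U_{c,j}(t_0)$ with $j\in J$. For small $\delta>0$ it is thus covered by the
  open sets
  \begin{displaymath}
    O_{c,j}=\{\,b\mid\{b\}\times[t_0-\delta,t_0+\delta]\subseteq U_{c,j}\,\},
    \qquad j\in J.
  \end{displaymath}
  Let $t,t'\notin\Z$ be within distance $\delta$ of $t_0$. If $J$ contains all
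  labels, then $Q=\Delta$, and we have an admissible family contained in both
  $\mathcal U(t)$ and $\mathcal U(t')$.

  Otherwise $J$ misses exactly one label $j_0$. For $b\notin Q$, the only
  solution at $t$ or $t'$ is the one with label $j_0$. Hence $\Delta\setminus Q$
  is covered by the sets $U_{c,j_0}(t)$, and also by the sets $U_{c,j_0}(t')$. We
  complete $(O_{c,j})_{j\in J}$ in three ways, taking for $O_{c,j_0}$ the set
  $U_{c,j_0}(t)$, the set $U_{c,j_0}(t')$, or their union. All three families are
  admissible. The first is contained in $\mathcal U(t)$, the second is contained
  in $\mathcal U(t')$, and both are contained in the third. So all degrees agree.

  \emph{Step 4: Symmetry.} Let $t\notin\Z$, and let $F$ be a map as in Step~2 for
  $\mathcal U(t)$. By~(\ref{EQ:shift}), $\tau F\tau^{-1}$ is such a map for
  $\mathcal U(t+N)$. Moreover, $\tau$ carries the set $W_\omega$ for
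  $\mathcal U(t)$ to the set $W_{\omega'}$ for $\mathcal U(t+N)$, where
  $\omega'(j)=\omega(j+N)$. Conjugation by $\tau$ preserves local degrees, so
  Step~3 gives $d_{\omega'}(\mathcal U(t))=d_\omega(\mathcal U(t))$. Every orbit
  of $\omega\mapsto\omega'$ has exactly $k$ elements. The sum
  in~(\ref{EQ:sum}) is therefore divisible by $k\geqslant2$, a contradiction.
\end{proof}

\section{Relation to Earlier Work}\label{SE:relation}
The framework, the relevant roots, and the correctness statement used in
Theorem~\ref{TH:sets} are those of Ko\v{s}ta and Sturm~\cite{KS}. They point out
that all $3^n-1$ codes are consistent with the generic polynomial and must
therefore be included. Our results concern the number of test points into which
these codes can be packed. The idea of packing them is Ko\v{s}ta's
clustering~\cite{Kosta}. Continuity is our requirement, and our lower bounds
apply to his clusters only insofar as they are continuous.

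For a fixed degree, it is known that the number of sign changes in a Thom code
identifies a virtual root; see~\cite[Proposition~5.2]{GLM} and~\cite{CLLR}. The
new part of Theorem~\ref{TH:clusters} is the merging across degrees.
Theorem~\ref{TH:optimal} can be read as an extension of virtual roots from monic
to arbitrary nonzero polynomials, with values in $\R\cup\{\infty\}$. It shows
that for $n\geqslant3$ this extension costs exactly one additional function.

Several of our tools are classical. The passage to a dual polynomial in
Lemma~\ref{LE:two} is in the spirit of two-point Hermite--Birkhoff
interpolation~\cite{Schoenberg}, and we claim no novelty for that lemma. The
polynomial $\Psi_A$ is of the para-orthogonal form studied in~\cite{JNT}. The
ordering of its zeros by a simplex of angles comes from Morton's description of
the symmetric products of the circle~\cite{Morton}.

Counting continuous branches of a solution is the subject of Smale's topological
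complexity~\cite{Smale}. The result closest to Theorem~\ref{TH:disjunction} is
due to Vassiliev~\cite{Vassiliev}: Approximating a real root of a polynomial of
even degree $d$ has topological complexity $d/2$. The lower bound $Nn/2$ follows
from the Knaster--Kuratowski--Mazurkiewicz argument~\cite{KKM} on a single slice
of our family. The additional test point is forced by moving the solutions
through infinity.

\section{Practical Consequences and Limitations}\label{SE:practice}
Table~\ref{TAB:counts} compares the numbers of test points generated by one
generic atomic formula. For $n=2$ the clusters are optimal because a polynomial
can have that many relevant roots. For cubic and quartic inequalities, the three
clusters of Theorem~\ref{TH:clusters} are optimal by Theorem~\ref{TH:optimal}.
They replace $13$ and $40$ Thom codes, respectively.

\begin{table}[ht]
  \centering
  \begin{tabular}{rrrrrrr}
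    \hline
    & \multicolumn{3}{c}{$p=0$} & \multicolumn{3}{c}{$p\leqslant0$}\\
    $n$ & \cite{KS} & Theorem~\ref{TH:clusters} & optimum
        & \cite{KS} & Theorem~\ref{TH:clusters} & optimum\\\hline
    2 & 8 & 2 & 2 & 4 & 1 & 1\\
    3 & 26 & 6 & 4 & 13 & 3 & 3\\
    4 & 80 & 6 & 5 & 40 & 3 & 3\\
    5 & 242 & 12 & 6 & 121 & 6 & 4\\
    6 & 728 & 12 & 7 & 364 & 6 & 4\\\hline
  \end{tabular}
  \caption{Continuous test points covering one generic atomic formula}
  \label{TAB:counts}
\end{table}

The test points of Theorem~\ref{TH:clusters} and Theorem~\ref{TH:optimal} depend
only on the coefficients of one polynomial. The offline approach of~\cite{KS}
therefore carries over: For each degree bound, finitely many generic
substitution formulas can be computed once and reused.

We have counted test points, and we make no claim about the length of these
formulas. The clusters of Theorem~\ref{TH:clusters} are described by counting
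sign changes. The test points of Theorem~\ref{TH:optimal} involve the complex
roots and may have long quantifier-free descriptions. Finally, our upper and
lower bounds for clusters of Thom codes differ asymptotically by a factor of
$4$, and we have not determined the exact constant.

\end{document}
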